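\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\fat}{\operatorname{fat}}

\title{One Exponent for Every Geometry:\\ When Non-Euclidean Descent Can Be Accelerated}
\author{Claude}
\date{Autonomous unpublished manuscript}

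\begin{document}
\maketitle

\begin{abstract}
Smooth convex minimization can be accelerated from $T^{-1}$ to $T^{-2}$ in the Euclidean norm, but not in the maximum and spectral norms behind sign descent and Muon.
We determine the optimal exponent for every norm.
Let $\theta\in[0,1/2]$ be the best exponent such that averages of $n$ bounded martingale differences shrink like $n^{-\theta}$ in the dual norm.
In every infinite-dimensional normed space, and in every family of norms of unbounded dimension, the minimax error after $T$ queries is $T^{-1-2\theta+o(1)}$ for smooth convex functions and $T^{-\theta+o(1)}$ for Lipschitz convex functions.
The lower bounds lose only a universal constant.
They hold for randomized and parallel algorithms with any local oracle.
Thus accelerated mirror descent with a fixed regularizer has the optimal exponent in every geometry, and no adaptive preconditioner can improve it under standard smoothness.
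Either polynomial acceleration is possible, or normalized steepest descent with weight decay is optimal up to a constant.
We also remove the logarithm from the Guzm\'an--Nemirovski lower bound for the maximum and spectral norms.
Finally, we exhibit a geometry in which minibatching reduces noise at the Euclidean rate although acceleration is impossible.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many optimizers for neural networks are designed around a norm.
Sign descent and Muon are instances of normalized steepest descent (NSD) for the maximum norm and the spectral norm, and other norms give other methods \citep{bernstein,pethick}.
For a convex loss that is smooth in the chosen norm, NSD with weight decay is the Frank--Wolfe method.
Its error after $T$ steps is $O(1/T)$ whatever the norm is \citep{jaggi,xieli}.
Faster rates depend on the norm.
The optimal rate is $T^{-2}$ in $\ell_2$ and $T^{-1-2/p}$ in $\ell_p$ for $2<p<\infty$, while in $\ell_\infty$ no method does better than $1/(T\log T)$ \citep{nn85,gn}.

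\citet{xie} recently used this last barrier to compare NSD with adaptive optimizers.
They show that adaptive preconditioning achieves acceleration under a stronger assumption, adaptive smoothness.
They also suggest a reason why standard smoothness does not suffice: in a non-Euclidean geometry, an average of vectors may be no shorter than the vectors themselves.
This explanation is illustrated by examples, and it leads to a general question.
\begin{quote}
\textbf{Q1.} \emph{For which norms can NSD be accelerated under standard smoothness, and what is the best possible rate?}
\end{quote}

We show that a precise form of averaging gives the answer.
Let $\theta$ be the exponent at which averages of bounded \emph{martingale differences} shrink in the dual norm.
Then the optimal rate in high dimension is $T^{-1-2\theta+o(1)}$, with no assumption on the norm.

The upper bound comes from mirror descent with a regularizer chosen before the first gradient is seen.
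In online learning such methods are always nearly optimal \citep{sst}.
An optimizer, however, has more information than an online learner, since all its gradients come from one convex function.
It can use them to learn a preconditioner or to cut away parts of the domain.
This raises a second question.
\begin{quote}
\textbf{Q2.} \emph{Is there a geometry in which adapting to the observed gradients gives a better worst-case exponent than the best fixed regularizer?}
\end{quote}

For $\ell_p$ spaces the answer is known to be negative \citep{ny,gn}.
For general norms there has been a gap \citep{sridharan,dgj}.
The upper bounds depend on averages of martingale differences, while the lower bounds use fixed or independent directions.
The two kinds of averages can behave so differently that these bounds leave the entire range from $T^{-2}$ to $T^{-1}$ open.
We close the gap from below, and the answer to Q2 is negative in every geometry.

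Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:main}, we prove that the minimax error for convex functions with $\nu$-H\"older gradients is $T^{-\nu-(1+\nu)\theta+o(1)}$ in every geometry (Theorem~\ref{thm:main}). For geometries closed under direct sums, we determine the error at each horizon up to one logarithm, with universal constants (Theorem~\ref{thm:sums}).
\item The main step is a structure theorem for normed spaces (Theorem~\ref{thm:trees}). Every geometry contains random sequences of $m$ directions with margin $\frac12m^{-\theta}$ in which each direction is almost orthogonal to any vector chosen before it.
\item In Section~\ref{sec:limits}, we deduce a dichotomy between polynomial acceleration and optimality of NSD (Corollary~\ref{cor:dichotomy}). We also obtain the exact rate $\Theta(1/T)$ of deterministic methods for the maximum and spectral norms, already in dimension $T+1$ (Theorem~\ref{thm:linf}).
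\item We show that the obstruction to acceleration differs from the obstruction to noise reduction (Corollary~\ref{cor:james}).
\end{itemize}

\subsection{Notations}
For a nonzero real normed space $X$, we write $X^*$ for its dual, $\norm{\cdot}_*$ for the dual norm, and $B_X,B_{X^*}$ for the closed unit balls.
The space $\ell_p^N(X)$ is $X^N$ with the $\ell_p$ norm of the block norms.
We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the probability simplex, and $r_+=\max\{r,0\}$.
The variables $\eps_1,\eps_2,\dots$ are independent uniform signs.
A sequence $(g_t)$ is \emph{predictable} if $g_t$ is a function of $\eps_1,\dots,\eps_{t-1}$.

\section{From Two Norms to the Averaging Exponent}\label{sec:prelim}

Section~\ref{sec:example} explains how averaging enters the known lower bounds. Section~\ref{sec:defs} gives the definitions.

\subsection{Slow averaging makes optimization hard, if the directions stay hidden}\label{sec:example}

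The classical hard function is a smoothed maximum of $m\approx T$ linear functions $\ip{G_k}{x}$, with $\norm{G_k}_*\le1$ and slightly decreasing offsets.
It needs two properties.
\begin{itemize}
\item \emph{Margin.} Every convex combination of the $G_k$ has norm at least $\gamma$. Then one point of the unit ball makes all the linear functions about $-\gamma$ or smaller.
\item \emph{Concealment.} The first $k$ queries reveal nothing beyond $G_1,\dots,G_k$.
\end{itemize}
Together they give a lower bound of about $\gamma^2/T$ for smooth functions.
Signed coordinate vectors have margin $T^{-1/2}$ when the dual norm is $\ell_2$, and margin $1$ when it is $\ell_1$.
This accounts for the rates $T^{-2}$ and $T^{-1}$.

In a general norm, a large margin may be available only if each direction depends on the earlier random choices.
Concealment then becomes the difficulty.
A late direction encodes all the earlier choices, so an early query that correlates with it could reveal the whole function.

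\subsection{The averaging exponent and the minimax error}\label{sec:defs}

In any fixed dimension, cutting-plane methods eventually converge linearly.
Polynomial rates are therefore statements about high dimension, and we work with families of spaces.

\begin{definition}[Geometry]
A \emph{geometry} is a family $\cG$ of normed spaces with $\sup_{X\in\cG}\dim X=\infty$.
\end{definition}

Examples are $\{\ell_p^d\}_{d\ge1}$, the spectral norms on matrices of all sizes, and any single infinite-dimensional space.

\begin{definition}[Averaging modulus and exponent]\label{def:theta}
For a normed space $X$, let
\[
\tau_n(X)=\sup\ \E\Big\|\frac1n\sum_{t=1}^n\eps_tg_t\Big\|_*,
\]
where the supremum is over predictable sequences in $B_{X^*}$.
For a geometry $\cG$, let
\[
\tau_n(\cG)=\sup_{X\in\cG}\tau_n(X),\qquad
\theta(\cG)=\sup\big\{s\ge0:\ \tau_n(\cG)=O(n^{-s})\big\}.
\]
\end{definition}

We always have $0\le\theta\le1/2$ (Lemma~\ref{lem:basic}).
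The modulus $\tau_n(X)$ is the sequential Rademacher complexity of the unit ball \citep{rst}.
For $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$ the exponent is $1/\max\{p,2\}$.
For the maximum and spectral norms it is $0$.

\paragraph{Function classes.}
For $\nu\in[0,1]$, let $\cF_\nu(X)$ consist of the differentiable convex functions $f:X\to\R$ that have a global minimizer in $B_X$ and satisfy
\[
\norm{\nabla f(x)-\nabla f(y)}_*\le\norm{x-y}^\nu\qquad\text{for all }x\ne y.
\]
The case $\nu=1$ is standard smoothness.
The case $\nu=0$ covers Lipschitz convex optimization: our upper bound holds verbatim with subgradients, and our hard functions are $\frac12$-Lipschitz.
With H\"older constant $L$ and radius $D$, all errors are multiplied by $LD^{1+\nu}$.

\paragraph{Algorithms.}
An algorithm knows $X$, may be randomized, and has unlimited computation.
It queries $T$ points anywhere in $X$, one after another, and then outputs $\hat x\in X$.
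The oracle is \emph{local}: two functions that agree near the query get the same answer.
Our lower bounds hold for every such oracle, and our upper bounds use only gradients.
The minimax error is
\[
\cE_\nu(T;\cG)=\sup_{X\in\cG}\ \inf_{\text{algorithms}}\ \sup_{f\in\cF_\nu(X)}\ \E\big[f(\hat x)-\min f\big].
\]

\section{Unified Analysis in Every Geometry}\label{sec:main}

\subsection{Accelerated mirror descent with a martingale regularizer}\label{sec:upper}

We first give an upper bound directly in terms of $\tau_n$.
Fix $X$ and $T$, and put
\begin{equation}\label{eq:psi}
\rho=\Big(\frac1T\sum_{n=1}^T\tau_n(X)^2\Big)^{1/2},\qquad
\psi(x)=-\sup\ \E\sum_t\big(\norm{d_t}-\rho\big)_+^2\quad(x\in B_X).
\end{equation}
The supremum is over finite predictable sequences $(d_t)$ for which the martingale $x+\sum_{s\le t}\eps_sd_s$ stays in $B_X$.
Building a regularizer from martingales is an idea of \citet{pisier}, brought to mirror descent by \citet{sst}.
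We use it in the standard dual-averaging form of accelerated mirror descent \citep{nesterov,tseng}.

\begin{algo}[Accelerated dual averaging]\label{alg:main}
Let $\mu=4(T/\rho)^{1-\nu}$. All minimizations are over $B_X$, up to additive error $\mu\rho^2/4$.
Let $x_0=z_0$ minimize $\mu\psi$. For $t=1,\dots,T$, set $\alpha_t=2/(t+1)$ and
\begin{align*}
y_t&=(1-\alpha_t)x_{t-1}+\alpha_tz_{t-1},\\
z_t&=\text{a minimizer of }\ z\mapsto\mu\psi(z)+\textstyle\sum_{s\le t}s\ip{\nabla f(y_s)}{z},\\
x_t&=(1-\alpha_t)x_{t-1}+\alpha_tz_t.
\end{align*}
Return $x_T$.
\end{algo}

\begin{theorem}\label{thm:upper}
For every normed space $X$, every $\nu\in[0,1]$ and every $f\in\cF_\nu(X)$, Algorithm~\ref{alg:main} satisfies
\[
f(x_T)-\min f\le 40\,\rho^{1+\nu}\,T^{-\nu}.
\]
In particular, for $\nu=1$ the error is at most $40\,T^{-2}\sum_{n\le T}\tau_n(X)^2$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.
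The theorem counts gradient queries. It makes no claim about the cost of computing with $\psi$.

\subsection{The optimal convergence rate}\label{sec:rate}

Our main result is that no algorithm improves on the exponent of Algorithm~\ref{alg:main}.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\cG$ be any geometry, let $\theta=\theta(\cG)$, and let $\nu\in[0,1]$. Then
\[
10^{-5}\,T^{-\nu-(1+\nu)\theta}\ \le\ \cE_\nu(T;\cG)\ \le\ T^{-\nu-(1+\nu)\theta+o(1)},
\]
where the lower bound holds for every $T\ge1$ and the upper bound is as $T\to\infty$.
If $\theta<1/2$ and $\tau_n(\cG)=O(n^{-\theta})$, then the factor $T^{o(1)}$ can be replaced by a constant.
For every $M$, the lower bound remains true for algorithms that make $T$ rounds of $M$ parallel queries.
\end{theorem}

Many geometries of interest allow blocks to be placed side by side.
Call $\cG$ \emph{closed under sums} if, for some $p\in[2,\infty]$, every space $\ell_p^N(X)$ with $X\in\cG$ is isometric to a quotient of a member of $\cG$.
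This holds for the $\ell_p$ and Schatten-$p$ families with $p\ge2$, and for $\{\ell_2^N(X)\}_{N\ge1}$ with any fixed block norm $X$.
For such geometries the averaging modulus determines the error at every horizon.

\begin{theorem}\label{thm:sums}
If $\cG$ is closed under sums, then for every $T\ge1$ and $\nu\in[0,1]$,
\[
10^{-6}\,\frac{\tau_T(\cG)^{1+\nu}}{T^\nu}\ \le\ \cE_\nu(T;\cG)\ \le\ 240\log(eT)\,\frac{\tau_T(\cG)^{1+\nu}}{T^\nu}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main} from the results of the next subsection.

\subsection{Technical Contribution: Thin Trees and a One-Sided Softmax}\label{sec:tech}

The following object combines the two requirements of Section~\ref{sec:example}.

\begin{definition}[Thin tree]\label{def:tree}
An \emph{$(m,\gamma,\delta)$-tree} over $X$ is a finite rooted tree whose leaves all have depth $m$.
Each internal node has a probability distribution on its children, and each non-root node has a label in $B_{X^*}$.
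We require two properties.
\begin{itemize}
\item \emph{Margin.} On each path from the root to a leaf, every convex combination of the labels has norm at least $\gamma$.
\item \emph{Thinness.} At each internal node, the label $G$ of a random child satisfies $\E\ip{G}{x}^2\le\delta^2\norm{x}^2$ for all $x\in X$.
\end{itemize}
\end{definition}

\begin{theorem}[Structure theorem]\label{thm:trees}
Let $\cG$ be any geometry. For every $m\ge2$ and $\delta>0$, some member of $\cG$ has an $(m,\frac12m^{-\theta(\cG)},\delta)$-tree.
\end{theorem}

The idea is that slow averaging itself produces concealment.
Suppose that $\theta<1/2$, and cut a long, nearly extremal martingale into blocks of length $b$.
The sum over a block has norm about $b^{1-\theta}$.
Its pairing with a fixed unit vector is a \emph{scalar} martingale, which has size at most about $b^{1/2}$.
After normalization, each block is therefore almost orthogonal to every query made before it.

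This gives very deep thin trees whose margin has nearly the right exponent.
A second blocking argument takes a $k$-th root of both the depth and the margin, which removes the loss.
The proof is in Appendix~\ref{app:trees}.

To turn a tree into a smooth function we need a smooth maximum.
The usual softmax depends on all its arguments at every point, so one exact gradient could expose all the directions.
The local smoothing of \citet{gn} avoids this at the price of a logarithm.
We only need to hide \emph{later} arguments, and this can be done at constant cost.

\begin{lemma}[One-sided softmax]\label{lem:softmax}
For each $m$ there is a differentiable convex function $h:\R^m\to\R$ such that:
\begin{enumerate}
\item[(a)] $\nabla h(v)\in\Delta_m$ and $\max_iv_i\le h(v)\le\max_iv_i+\log m$;
\item[(b)] $\norm{\nabla h(v)-\nabla h(v')}_1\le9\norm{v-v'}_\infty$;
\item[(c)] for each $k\in[m]$ there is a function $h_k$ such that $h(v)=h_k(v_1,\dots,v_k)$ whenever $v_j<v_k-(j-k)\log2$ for all $j>k$.
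\end{enumerate}
\end{lemma}

\begin{proposition}[Thin trees are hard]\label{prop:hard}
For all integers $T,M\ge1$ and all $\gamma\in(0,1]$ there is $\delta>0$ with the following property.
Suppose that $X$ has a $(T+1,\gamma,\delta)$-tree, and let $\nu\in[0,1]$.
Then for every randomized algorithm with $T$ rounds of $M$ local queries, some $f\in\cF_\nu(X)$ satisfies
\[
\E\big[f(\hat x)-\min f\big]\ge\frac{\gamma^{1+\nu}}{5248\,(T+1)^\nu}.
\]
\end{proposition}

These two statements are proved in Appendix~\ref{app:lower}.

\section{Limits of Acceleration and Adaptivity}\label{sec:limits}

We now return to the questions of Section~\ref{sec:intro}. The remaining proofs are in Appendix~\ref{app:main}.

\subsection{Either NSD Is Optimal or Polynomial Acceleration Is Possible}

On the unit ball, the Frank--Wolfe method has error at most $8/(T+2)$ for $f\in\cF_1(X)$ \citep{jaggi}.
Theorem~\ref{thm:main} therefore gives the following answer to Q1.

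\begin{corollary}\label{cor:dichotomy}
Every geometry satisfies exactly one of the following.
\begin{enumerate}
\item[(i)] $\theta(\cG)=0$. Then $10^{-5}/T\le\cE_1(T;\cG)\le8/T$ for all $T$, and NSD with weight decay is optimal up to a universal constant.
\item[(ii)] $\theta(\cG)>0$. Then $\cE_1(T;\cG)=O(T^{-1-c})$ for every $c<2\theta(\cG)$.
\end{enumerate}
\end{corollary}

No geometry has an intermediate optimal rate such as $1/(T\log T)$.
Moreover, a minimax error below $10^{-5}/T$ at a single horizon already implies polynomial acceleration.

For a Banach space $X$, the renorming theorem of \citet{pisier} interprets the two cases.
It shows that $1/\theta$ is the infimum of the exponents $q$ for which $X$ has an equivalent $q$-uniformly convex norm.
Thus \emph{acceleration is possible in $X$ if and only if $X$ has an equivalent uniformly convex norm.}

Theorem~\ref{thm:main} also answers Q2.
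Its lower bound covers every rule for learning a preconditioner, while Algorithm~\ref{alg:main} uses a regularizer that does not depend on $f$.
A better worst-case exponent therefore requires a smaller function class in every geometry.
The adaptively smooth functions of \citet{xie} are one such class.

\subsection{The Exact Rate for the Maximum and Spectral Norms}

The spaces supplied by Theorem~\ref{thm:trees} may have very large dimension.
For the geometries of sign descent and Muon, the one-sided softmax gives a sharp bound in low dimension.

\begin{theorem}\label{thm:linf}
Let $d\ge T+1$, and let $X$ be $\ell_\infty^d$ or $\R^{d\times d}$ with the spectral norm.
For every deterministic algorithm with $T$ local queries, some $f\in\cF_1(X)$ satisfies
\[
f(\hat x)-\min f\ge\frac1{2624\,(T+1)}.
\]
\end{theorem}

This improves the bound $\Omega(1/(T\log T))$ of \citet{gn} and matches NSD up to a constant.

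\subsection{Noise Reduction and Acceleration Are Different Properties}

\citet{xie} trace two difficulties to ineffective averaging: the failure of acceleration, and the slow reduction of gradient noise.
The maximum norm has both.
In general they can be separated, because the samples in a minibatch are independent while the gradients along a trajectory are not.

\begin{corollary}\label{cor:james}
There are a geometry $\cG$ of finite-dimensional spaces and a constant $C$ such that:
\begin{enumerate}
\item[(a)] for all $X\in\cG$ and all independent mean-zero $\xi_1,\dots,\xi_n\in X^*$ with $\E\norm{\xi_i}_*^2\le\sigma^2$,
\[
\E\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|_*^2\le\frac{C\sigma^2}{n};
\]
\item[(b)] $\cE_1(T;\cG)\ge10^{-5}/T$ and $\cE_0(T;\cG)\ge10^{-5}$ for all $T$.
\end{enumerate}
\end{corollary}

This example also shows what is gained over lower bounds built from fixed directions.
By (a), a set of $T$ directions that has margin $\gamma$ under every choice of signs must have $\gamma=O(T^{-1/2})$.
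Such directions certify only the rate $T^{-2}$, whereas the true rate is $T^{-1}$.

\section{Related Work}\label{sec:related}

\paragraph{Oracle lower bounds.}
\citet{ny} settled Lipschitz convex optimization in $\ell_p$ spaces.
\citet{gn} treated smooth functions in $\ell_p$ and Schatten norms by smoothing a maximum of linear functions.
We follow their template, and Theorem~\ref{thm:linf} uses their resisting oracle.
The coupling argument for randomized and parallel algorithms goes back to \citet{nem94}.
It was developed for non-Euclidean norms by \citet{dg}, and for general norms and higher derivatives by \citet{cgm}.
These constructions start from fixed or independent directions and give nearly sharp rates in $\ell_p$.

\paragraph{Universality of mirror descent.}
\citet{sst} proved that mirror descent has nearly optimal regret in general geometries.
\citet{sridharan} studied the corresponding question for oracle complexity, with lower bounds that match when independent and martingale averages are comparable.
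\citet{dgj} analyzed acceleration with the best regularizer for a given norm and proved its near optimality on $\ell_p$ balls.
The exponent in our upper bound follows from this line of work and Pisier's theorem.
We include a direct proof to obtain a bound at each horizon.
The new part of Theorem~\ref{thm:main} is the matching lower bound for all norms.

\paragraph{Geometry of Banach spaces.}
Theorem~\ref{thm:trees} plays the role for martingales that the theorem of \citet{mp} plays for independent sums.
Thin trees are finite, probabilistic relatives of the weakly null $\ell_1^+$ trees of \citet{ajo}.
Lemma~\ref{lem:split} adapts the blocking argument of \citet{james64a} and parallels the submultiplicativity of the Szlenk index.
The use of fresh signs in Lemma~\ref{lem:sums} follows the comparison of dentability in $X$ with the Szlenk index of $L_2(X)$; see \citet{lancien} for both facts.
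We pass from averages to margins with the sequential chaining bound of \citet{rst}.

\section{Conclusion}\label{sec:conclusion}

One number, the exponent of martingale averaging in the dual norm, determines the optimal exponent of smooth, weakly smooth and Lipschitz convex optimization in high dimension.
A fixed regularizer always attains it, and NSD is optimal exactly when the number is zero.
Our results concern oracle complexity, with the radius and the smoothness measured in the same norm.
They leave open the smallest dimension in which the general lower bound holds, and the size of the subpolynomial factor for geometries that are not closed under sums.

\begin{thebibliography}{99}\small

\bibitem[Alspach et~al.(2005)]{ajo}
D.~Alspach, R.~Judd, and E.~Odell. The Szlenk index and local $\ell_1$-indices. \emph{Positivity}, 9, 2005.

\bibitem[Bernstein and Newhouse(2024)]{bernstein}
J.~Bernstein and L.~Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.

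\bibitem[Contreras et~al.(2024)]{cgm}
J.~P. Contreras, C.~Guzm\'an, and D.~Mart\'inez-Rubio. Non-Euclidean high-order smooth convex optimization. arXiv:2411.08987, 2024.

\bibitem[d'Aspremont et~al.(2018)]{dgj}
A.~d'Aspremont, C.~Guzm\'an, and M.~Jaggi. Optimal affine-invariant smooth minimization algorithms. \emph{SIAM J. Optim.}, 28, 2018.

\bibitem[Diakonikolas and Guzm\'an(2020)]{dg}
J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{JMLR}, 21, 2020.

\bibitem[Dvoretzky(1961)]{dvoretzky}
A.~Dvoretzky. Some results on convex bodies and Banach spaces. In \emph{Proc. Internat. Sympos. Linear Spaces}, 1961.

\bibitem[Guzm\'an and Nemirovski(2015)]{gn}
C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.

\bibitem[Jaggi(2013)]{jaggi}
M.~Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.

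\bibitem[James(1964a)]{james64a}
R.~C. James. Uniformly non-square Banach spaces. \emph{Ann. of Math.}, 80, 1964.

\bibitem[James(1964b)]{james64b}
R.~C. James. Weak compactness and reflexivity. \emph{Israel J. Math.}, 2, 1964.

\bibitem[James(1978)]{james78}
R.~C. James. Nonreflexive spaces of type 2. \emph{Israel J. Math.}, 30, 1978.

\bibitem[Lancien(2006)]{lancien}
G.~Lancien. A survey on the Szlenk index and some of its applications. \emph{RACSAM}, 100, 2006.

\bibitem[Maurey and Pisier(1976)]{mp}
B.~Maurey and G.~Pisier. S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.}, 58, 1976.

\bibitem[Nemirovski(1994)]{nem94}
A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10, 1994.

\bibitem[Nemirovski and Nesterov(1985)]{nn85}
A.~Nemirovski and Yu.~Nesterov. Optimal methods of smooth convex minimization. \emph{USSR Comput. Math. Math. Phys.}, 25, 1985.

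\bibitem[Nemirovski and Yudin(1983)]{ny}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nesterov(2005)]{nesterov}
Yu.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103, 2005.

\bibitem[Pethick et~al.(2025)]{pethick}
T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu, A.~Silveti-Falls, and V.~Cevher. Training deep learning models with norm-constrained LMOs. In \emph{ICML}, 2025.

\bibitem[Pisier(1975)]{pisier}
G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20, 1975.

\bibitem[Rakhlin et~al.(2015)]{rst}
A.~Rakhlin, K.~Sridharan, and A.~Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields}, 161, 2015.

\bibitem[Srebro et~al.(2011)]{sst}
N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. In \emph{NeurIPS}, 2011.

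\bibitem[Sridharan(2012)]{sridharan}
K.~Sridharan. \emph{Learning from an Optimization Viewpoint}. PhD thesis, arXiv:1204.4145, 2012.

\bibitem[Tseng(2008)]{tseng}
P.~Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

\bibitem[Xie and Li(2024)]{xieli}
S.~Xie and Z.~Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. In \emph{ICML}, 2024.

\bibitem[Xie et~al.(2025)]{xie}
S.~Xie, T.~Wang, B.~Wu, and Z.~Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.

\end{thebibliography}

\appendix

\section{Auxiliary Results}\label{app:aux}

We first state the three results from the literature on which the proofs rely.

Say that $X$ \emph{shatters depth $n$ with margin $\beta>0$} if there are predictable $g_t\in B_{X^*}$, predictable $r_t\in\R$, and points $x_\eps\in B_X$ such that
\begin{equation}\label{eq:shatter}
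\eps_t\big(\ip{g_t}{x_\eps}-r_t\big)\ge\beta\qquad\text{for all }\eps\in\{\pm1\}^n\text{ and }t\in[n].
\end{equation}
Both values of $\eps_t$ occur, so $|r_t|\le1$.
Let $\fat_X(\beta)$ be the supremum of the depths shattered with margin $\beta/2$.
The next statement is the sequential Dudley bound combined with the sequential covering bound, applied to $B_X$ as a class of functions on $B_{X^*}$.

\begin{theorem}[\citealp{rst}]\label{thm:rst}
For every normed space $X$, every $n\ge1$ and every $\alpha\in(0,1]$,
\[
\tau_n(X)\le4\alpha+\frac{12}{\sqrt n}\int_\alpha^1\sqrt{\fat_X(\beta)\log(2en/\beta)}\,d\beta .
\]
\end{theorem}

\begin{theorem}[\citealp{dvoretzky}]\label{thm:dvo}
For each $N$, every normed space of sufficiently large dimension contains vectors $e_1,\dots,e_N$ with
$\frac12\norm{c}_2\le\norm{\sum_ic_ie_i}\le\norm{c}_2$ for all $c\in\R^N$.
\end{theorem}

\begin{theorem}[\citealp{james64b,james78}]\label{thm:james}
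There is a nonreflexive Banach space $E$ of type $2$, meaning that $\E\norm{\sum_i\eps_ig_i}^2\le C\sum_i\norm{g_i}^2$ for a constant $C$ and all fixed $g_1,\dots,g_n\in E$.
Every nonreflexive Banach space $E$ has sequences $g_i\in B_E$ and $x_j\in B_{E^*}$ with $\ip{g_i}{x_j}=\frac12$ for $j\le i$ and $\ip{g_i}{x_j}=0$ for $j>i$.
\end{theorem}

Theorem~\ref{thm:james} is used only for Corollary~\ref{cor:james}. We also need some elementary facts.

\begin{lemma}\label{lem:basic}
Let $\tau_n=\tau_n(X)$.
\begin{enumerate}
\item[(a)] $\tau_n\le\tau_1=1$, and $n\tau_n$ is nondecreasing.
\item[(b)] $n\tau_n^2\le6T\tau_T^2$ for $n\le T$. In particular $\tau_T\ge(6T)^{-1/2}$.
\item[(c)] If a finite predictable sequence in $B_{X^*}$ has at most $n$ nonzero terms on each sign path, then $\E\norm{\sum_t\eps_tg_t}_*\le n\tau_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the triangle inequality and from padding with zeros.

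For (b), let $b$ be the largest odd integer with $b\le T/n$. Then $b\ge T/(3n)$.
Split $nb$ signs into consecutive blocks of length $b$, with sums $S_1,\dots,S_n$, and put $\eps'_k=\operatorname{sign}S_k$.
Given a predictable sequence $g_1,\dots,g_n$, use the vector $g_k(\eps'_1,\dots,\eps'_{k-1})$ throughout block $k$.
The resulting sum is $\sum_k|S_k|\eps'_kg_k$.
The magnitudes $|S_k|$ are independent of $\eps'$, and $\E|S_k|\ge\sqrt{b/2}$ by Khintchine's inequality.
Jensen's inequality and (a) give $T\tau_T\ge\sqrt{b/2}\,n\tau_n$, which proves (b).

For (c), let $U_k(y)=\sup\E\|y+\sum_{t\le k}\eps_tg'_t\|_*$, with the supremum over predictable $g'_t\in B_{X^*}$.
Then $U_k(y)\ge\norm{y}_*$, and for $g\in B_{X^*}$,
\[
\tfrac12U_{k-1}(y+g)+\tfrac12U_{k-1}(y-g)\le U_k(y).
\]
Let $N_t$ count the nonzero terms up to time $t$.
Then $U_{n-N_t}(\sum_{s\le t}\eps_sg_s)$ is a supermartingale with initial value $U_n(0)=n\tau_n$.
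\end{proof}

\section{Proof for the accelerated algorithm}\label{app:upper}

In this section $\tau_n=\tau_n(X)$, and $\rho$ and $\psi$ are as in \eqref{eq:psi}.

\begin{lemma}\label{lem:psi}
For all $x,y\in B_X$,
\[
-2T\rho^2\le\psi(x)\le0,\qquad
\psi(x)+\psi(y)-2\psi\Big(\frac{x+y}2\Big)\ge\frac14\norm{x-y}^2-2\rho^2 .
\]
\end{lemma}

\begin{proof}
Consider a martingale as in \eqref{eq:psi}, with final value $\bar x\in B_X$. Its increments satisfy $\norm{d_t}\le1$.
We first show that for every $n$,
\begin{equation}\label{eq:excess}
\E\sum_t\big(\norm{d_t}-\tau_n\big)_+\le n\tau_n .
\end{equation}
Call time $t$ active if $\norm{d_t}>\tau_n$, and let $N$ be the number of active times.
At such a time, choose a predictable $g_t\in B_{X^*}$ with $\ip{g_t}{d_t}=\norm{d_t}$.
Split the active times into consecutive groups $I_1,I_2,\dots$ of size $n$, where the last group may be smaller.
The event $\{t\in I_j\}$ is determined by $\eps_1,\dots,\eps_{t-1}$.
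Orthogonality of martingale differences therefore gives
\[
\E\sum_{t\in I_j}\norm{d_t}
=\E\Big\langle\sum_{t\in I_j}\eps_tg_t,\ \bar x\Big\rangle
\le\E\Big\|\sum_{t\in I_j}\eps_tg_t\Big\|_*
\le n\tau_n\Pr(I_j\ne\emptyset).
\]
The last step is Lemma~\ref{lem:basic}(c), applied conditionally on the signs before the first time in $I_j$.
Summing over $j$ bounds the expected total length of the active increments by $n\tau_n\E\lceil N/n\rceil\le n\tau_n+\tau_n\E N$.
This proves \eqref{eq:excess}.

For $s\in[\rho,1]$, let $n(s)$ be the least $n$ with $\tau_n\le s$.
Since $\rho\ge\min_{n\le T}\tau_n$, we have $n(s)\le T$, and hence $n(s)\le1+\sum_{n\le T}\mathbf 1\{\tau_n>s\}$.
By \eqref{eq:excess}, $\E\sum_t(\norm{d_t}-s)_+\le s\,n(s)$.
Now use the identity $(r-\rho)_+^2=2\int_\rho^1(r-s)_+\,ds$, valid for $r\le1$, to get
\[
\E\sum_t\big(\norm{d_t}-\rho\big)_+^2\le\int_\rho^12s\,n(s)\,ds\le1+\sum_{n\le T}\tau_n^2\le2T\rho^2 .
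\]
This proves the bounds on $\psi$.

For the second claim, start at $(x+y)/2$ and take $d_1=(x-y)/2$.
Then continue with nearly optimal martingales from $x$ and from $y$, padded to equal length.
With $r=\norm{x-y}$, this gives
\[
\psi(x)+\psi(y)-2\psi\Big(\frac{x+y}2\Big)\ge2(r/2-\rho)_+^2\ge r^2/4-2\rho^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\ell_t(x)=f(y_t)+\ip{\nabla f(y_t)}{x-y_t}$, so that $\ell_t\le f$. Put
\[
\Phi_t=\mu\psi+\sum_{s\le t}s\ell_s,\qquad A_t=\frac{t(t+1)}2,\qquad r_t=\norm{z_t-z_{t-1}}.
\]
We have $x_t-y_t=\alpha_t(z_t-z_{t-1})$ and $A_t\alpha_t=t$. The H\"older condition gives
\[
A_tf(x_t)\le A_t\ell_t(x_t)+\frac{t\alpha_t^\nu}{1+\nu}r_t^{1+\nu}
\le A_{t-1}f(x_{t-1})+t\ell_t(z_t)+T^{1-\nu}r_t^{1+\nu},
\]
where we used $2^\nu\le1+\nu$.
Since $r^{1+\nu}\le\rho^{\nu-1}(r^2+\rho^2)$, the last term is at most $\frac\mu4(r_t^2+\rho^2)$.

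The value of $\Phi_{t-1}$ at $(z_{t-1}+z_t)/2$ is at least $\Phi_{t-1}(z_{t-1})-\mu\rho^2/4$.
Lemma~\ref{lem:psi} therefore yields
\[
\Phi_t(z_t)-t\ell_t(z_t)=\Phi_{t-1}(z_t)\ge\Phi_{t-1}(z_{t-1})+\frac\mu4r_t^2-\frac52\mu\rho^2 .
\]
Thus $A_tf(x_t)-\Phi_t(z_t)$ increases by at most $\frac{11}4\mu\rho^2$ in each step.
Its initial value is at most $2\mu T\rho^2$.
Comparing $z_T$ with a minimizer of $f$ in $B_X$ gives $\Phi_T(z_T)\le A_T\min f+\mu\rho^2/4$. Hence
\[
f(x_T)-\min f\le\frac{5\mu T\rho^2}{A_T}\le\frac{10\mu\rho^2}{T}=40\rho^{1+\nu}T^{-\nu}.\qedhere
\]
\end{proof}

\section{Proof for the existence of thin trees}\label{app:trees}

In this section $\tau_n=\tau_n(\cG)$ and $\theta=\theta(\cG)$.

\subsection{Arbitrary geometries}

\begin{lemma}\label{lem:deep}
Let $\theta<s<1/2$. For infinitely many $n$, some member of $\cG$ shatters depth $n$ with margin $n^{-s}$.
\end{lemma}

\begin{proof}
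Suppose that this fails for all $n\ge n_0$.
Then for every $X\in\cG$ and $\beta\in(0,1]$,
\[
\fat_X(\beta)\le\max\{n_0,\lceil(2/\beta)^{1/s}\rceil\}\le C_0\beta^{-1/s},
\]
where $C_0$ does not depend on $X$ or $\beta$.
Apply Theorem~\ref{thm:rst} with $\alpha=n^{-s}$.
Since $s<1/2$, we have $\int_\alpha^1\beta^{-1/(2s)}d\beta=O(n^{1/2-s})$.
Hence $\tau_n=O(n^{-s}\sqrt{\log n})$, which contradicts $s>\theta$.
\end{proof}

\begin{lemma}[Long blocks are thin]\label{lem:block}
Suppose that $\theta<1/2$. Let $m\ge2$ and $\gamma=\frac12m^{-\theta}$.
For infinitely many $k$, some member of $\cG$ has an $(m^k,\gamma^k,m^{-3k})$-tree.
\end{lemma}

\begin{proof}
Fix an integer $C$ with $(C-1)(\frac12-\theta)\ge3$.
Fix $\zeta>0$ with $\theta+\zeta<\frac12$ and $m^{4C\zeta}\le\frac32$.
By Lemma~\ref{lem:deep}, for arbitrarily large $n$ some $X\in\cG$ satisfies \eqref{eq:shatter} with $\beta=n^{-\theta-\zeta}$.

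Let $N=m^k$ be the largest power of $m$ with $N^C\le n$. Then $k\to\infty$ as $n\to\infty$. Put
\[
b=\lfloor n/N\rfloor,\qquad\omega=N^{2C\zeta},\qquad A=\omega b^{1-\theta}.
\]
For large $n$ we have $N^{C-1}\le b\le n\le\min\{2bN,N^{2C}\}$. Consequently
\begin{equation}\label{eq:sizes}
b^\zeta\le n^\zeta\le\omega,\qquad 1\le\omega^2\le(3/2)^k,\qquad\sqrt b\le N^{-3}b^{1-\theta}.
\end{equation}
By the definition of $\theta$, we also have $b\tau_b\le b^{1-\theta+\zeta}\le A$ for large $n$.

\emph{Construction.}
Split the first $Nb$ times into consecutive blocks $I_1,\dots,I_N$ of length $b$. Define
\[
Y_j=\sum_{t\in I_j}\eps_tg_t,\qquad R_j=\sum_{t\in I_j}\eps_tr_t .
\]
Fix any values of the signs before block $j$. With respect to the signs in block $j$,
\[
\E\norm{Y_j}_*\le A,\qquad\E R_j^2\le b,\qquad
\E\ip{Y_j}{x}^2=\sum_{t\in I_j}\E\ip{g_t}{x}^2\le b\norm{x}^2\quad\text{for all }x\in X.
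\]
Call a sign pattern of block $j$ good if $\norm{Y_j}_*\le4A$ and $|R_j|\le2\sqrt b$.
By Markov's inequality, at least half of the patterns are good.
The nodes of our tree at depth $j$ are the sequences of $j$ good blocks.
The children of each node have the uniform distribution, and a node at depth $j$ has label $G_j=Y_j/(4A)\in B_{X^*}$.

\emph{Thinness.}
Restricting to good patterns at most doubles the expectation of a nonnegative variable. By \eqref{eq:sizes},
\[
\E\ip{G_j}{x}^2\le\frac{2b}{16A^2}\norm{x}^2\le N^{-6}\norm{x}^2 .
\]

\emph{Margin.}
Take a path to a leaf, and extend its signs arbitrarily to $\eps\in\{\pm1\}^n$.
Summing \eqref{eq:shatter} over $I_j$ and using \eqref{eq:sizes} gives, for every $j\in[N]$,
\[
\ip{G_j}{x_\eps}\ge\frac{bn^{-\theta-\zeta}-2\sqrt b}{4A}
\ge\frac{(2N)^{-\theta}}{4\omega^2}-N^{-3}
\ge\frac16\Big(\frac43\Big)^k\gamma^k-\gamma^k .
\]
The last step uses $N^{-\theta}=(2\gamma)^k$ and $m^{-3}\le\gamma$.
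For large $k$ the right side is at least $\gamma^k$.
Since $\norm{x_\eps}\le1$, every convex combination of the $G_j$ then has norm at least $\gamma^k$.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
If $X$ has an $(mN,\gamma\gamma',\delta)$-tree, then it has an $(m,\gamma,\sqrt2\,\delta)$-tree or an $(N,\gamma',\sqrt{2m}\,\delta/\gamma)$-tree.
\end{lemma}

\begin{proof}
Let $v$ be an internal node whose depth is a multiple of $m$, and consider the subtree of depth $m$ below $v$.
Color a leaf of this subtree \emph{far} if all convex combinations of the $m$ labels leading to it have norm at least $\gamma$.
Otherwise color it \emph{near}.
Working upward to $v$, give each node a color that has probability at least $1/2$ among its children.
Keep only the paths whose nodes all have the color of $v$, and renormalize the probabilities.
The pruned subtree has depth $m$ and thinness parameter $\sqrt2\,\delta$.
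We perform this coloring separately for each $v$.

If some $v$ is far, its pruned subtree is an $(m,\gamma,\sqrt2\,\delta)$-tree.

Otherwise every $v$ is near, and we build a tree of depth $N$ starting at the root.
The new children of $v$ are the leaves of its pruned subtree, with their path probabilities.
For each such leaf, the labels $G_1,\dots,G_m$ leading to it have a convex combination of norm less than $\gamma$.
Divide this combination by $\gamma$ to obtain the new label $G'\in B_{X^*}$.
For every $x$, we have pointwise
\[
\ip{G'}{x}^2\le\gamma^{-2}\sum_{i=1}^m\ip{G_i}{x}^2 .
\]
Hence $\E\ip{G'}{x}^2\le2m\delta^2\gamma^{-2}\norm{x}^2$.
A convex combination of the new labels on a path is $1/\gamma$ times a convex combination of the old labels on one path.
Its norm is therefore at least $\gamma'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Let $\gamma=\frac12m^{-\theta}$.

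Suppose first that $\theta<1/2$.
Take an $(m^k,\gamma^k,m^{-3k})$-tree from Lemma~\ref{lem:block}, and apply Lemma~\ref{lem:split} repeatedly.
Each application either produces a tree of depth $m$ and margin $\gamma$, or lowers by one the exponent in the depth and the margin.
It multiplies the thinness parameter by at most $\sqrt{2m}/\gamma\le2\sqrt2\,m$.
After fewer than $k$ applications we have an $(m,\gamma,(2\sqrt2/m^2)^k)$-tree.
Since $m\ge2$ and $k$ can be arbitrarily large, the last parameter can be made smaller than $\delta$.

Now suppose that $\theta=1/2$, and let $Q\ge\delta^{-2}$ be an integer.
By Theorem~\ref{thm:dvo}, for some $X\in\cG$ there are vectors $e_{k,i}\in X^*$, with $k\in[m]$ and $i\in[Q]$, that satisfy its two inequalities.
The upper inequality gives $e_{k,i}\in B_{X^*}$ and, by duality, $\sum_{k,i}\ip{e_{k,i}}{x}^2\le\norm{x}^2$.
At depth $k$, choose the label uniformly from $e_{k,1},\dots,e_{k,Q}$.
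This tree has thinness parameter $Q^{-1/2}\le\delta$.
By the lower inequality, its margin is at least $\frac12\min_{\lambda\in\Delta_m}\norm{\lambda}_2=\gamma$.
\end{proof}

\subsection{Geometries closed under sums}

\begin{lemma}\label{lem:sums}
If $\cG$ is closed under sums, then for every $m$ and $\delta>0$ some member of $\cG$ has an $(m,\tau_m/4,\delta)$-tree.
\end{lemma}

\begin{proof}
Choose $X\in\cG$, predictable $g_1,\dots,g_m\in B_{X^*}$, and points $x_\eps\in B_X$ such that
\[
\sum_{t=1}^m\E\ip{\eps_tg_t}{x_\eps}\ge m\tau_m/2 .
\]
Set $g_t=0$ for $t\notin[m]$, and let $Q\ge\delta^{-2}$ be an integer.
Let $\Omega$ be the finite uniform probability space that carries a shift $J\in\{1-m,\dots,m-1\}$ and signs $\sigma_{l,i}$ for $-m\le l\le2m$ and $i\in[Q]$, all independent.
Let $Z=L_p(\Omega;X)$, where $p\ge2$ is the exponent for which $\cG$ is closed.
This space is isometric to $\ell_p^{|\Omega|}(X)$.
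A function $G:\Omega\to B_{X^*}$ defines an element of $B_{Z^*}$ by $z\mapsto\E_\Omega\ip{G}{z}$.

The paths of our tree are the sequences $(i_1,\dots,i_m)\in[Q]^m$, with uniform probabilities.
Put $i_l=1$ for $l\notin[m]$, and define functions on $\Omega$ by
\[
\eps_t=\sigma_{t-J,\,i_{t-J}}\quad(t\in[m]),\qquad
G_k=\sigma_{k,i_k}\,g_{k+J}(\eps_1,\dots,\eps_{k+J-1})\quad(k\in[m]).
\]
The factor $g_{k+J}(\eps_1,\dots,\eps_{k+J-1})$ depends on the path only through $i_1,\dots,i_{k-1}$.
Thus $G_k$ is a valid label at depth $k$.

For $z\in Z$, let $\phi:\Omega\to\R$ be the pointwise pairing of this factor with $z$.
By Bessel's inequality, the mean of $\ip{G_k}{z}^2$ over $i_k$ is
\[
\frac1Q\sum_{i=1}^Q\big(\E_\Omega[\sigma_{k,i}\phi]\big)^2\le\frac{\E_\Omega\phi^2}{Q}\le\delta^2\norm{z}_Z^2 .
\]
This proves thinness.

For the margin, fix a path and let $z^*=x_\eps\in B_Z$.
Given $J$, the vector $\eps$ is uniform on $\{\pm1\}^m$.
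For each $k\in[m]$, the index $k+J$ takes every value in $[m]$ with probability $1/(2m-1)$. Hence
\[
\ip{G_k}{z^*}=\frac1{2m-1}\sum_{t=1}^m\E\ip{\eps_tg_t}{x_\eps}\ge\frac{\tau_m}4 .
\]

Finally, compose the labels with a quotient map from a member of $\cG$ onto $Z$.
The map is a contraction, so thinness is preserved.
Its adjoint is an isometry, so the margin is preserved.
\end{proof}

\section{Proof for the oracle lower bound}\label{app:lower}

\subsection{The one-sided softmax}

\begin{proof}[Proof of Lemma~\ref{lem:softmax}]
We apply the entropy after a geometric filter. With indices modulo $m$, define
\[
(K\lambda)_j=\sum_{r\ge0}2^{-r-1}\lambda_{j-r},\qquad
S(\lambda)=\sum_{j=1}^m(K\lambda)_j\log(K\lambda)_j,\qquad
h(v)=\max_{\lambda\in\Delta_m}\big\{\ip{\lambda}{v}-S(\lambda)\big\}.
\]
For $\lambda\in\Delta_m$, the vector $K\lambda$ lies in $\Delta_m$ and has positive entries.
Thus $S$ is smooth near $\Delta_m$, and $-\log m\le S\le0$ on $\Delta_m$.
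This gives the inequalities in (a).

For every $\eta\in\R^m$,
\begin{equation}\label{eq:inverse}
2(K\eta)_j-(K\eta)_{j-1}=\eta_j ,
\end{equation}
so $\norm{\eta}_1\le3\norm{K\eta}_1$. By the Cauchy--Schwarz inequality,
\[
\nabla^2S(\lambda)[\eta,\eta]=\sum_j\frac{(K\eta)_j^2}{(K\lambda)_j}\ge\norm{K\eta}_1^2\ge\frac19\norm{\eta}_1^2 .
\]
Hence $S$ is $\frac19$-strongly convex in $\ell_1$.
The maximizer $\lambda(v)$ is therefore unique, equals $\nabla h(v)$, and satisfies (b).

For (c), identity \eqref{eq:inverse} shows that $(K\lambda)_{j+1}\ge\frac12(K\lambda)_j$ on $\Delta_m$. Since
\[
\partial_iS(\lambda)=1+\sum_{r\ge0}2^{-r-1}\log(K\lambda)_{i+r},
\]
we obtain $\partial_{i+1}S\ge\partial_iS-\log2$.
If $j>k$ and $\lambda_j(v)>0$, optimality gives $v_j-\partial_jS\ge v_k-\partial_kS$.
It follows that $v_j\ge v_k-(j-k)\log2$.
Under the hypothesis of (c), the maximizer is thus supported on $[k]$.
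Define $h_k$ by restricting the maximum to vectors supported on $[k]$.
\end{proof}

\subsection{The hard function}

\begin{lemma}\label{lem:function}
Let $\gamma\in(0,1]$ and $\nu\in[0,1]$.
Suppose that every convex combination of $G_1,\dots,G_m\in B_{X^*}$ has norm at least $\gamma$.
Let $p_1,\dots,p_m:X\to\R$ be convex and $1$-Lipschitz, with $1$-Lipschitz gradients and with $p_k\le\gamma/4$ on $B_X$.
Put $u_k=\ip{G_k}{\cdot}+p_k$.

Then there is $f\in\cF_\nu(X)$ with $\min f=0$, and there are functions $f_k$ determined by $u_1,\dots,u_k$ and $m,\gamma,\nu$, such that:
\begin{enumerate}
\item[(i)] if $u_k(x)\ge u_j(x)$ for all $j>k$, then $f=f_k$ in a neighborhood of $x$;
\item[(ii)] if $u_m(x)\ge0$, then $f(x)\ge\gamma^{1+\nu}/(2624\,m^\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi(s)=\int_0^{s_+}\min\{r,1\}\,dr$.
This function is convex and nondecreasing, and $\chi'$ is $1$-Lipschitz with values in $[0,1]$. Define
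\[
\Gamma=\frac{8m}\gamma,\qquad v_k(x)=\Gamma u_k(x)-k,\qquad
F(x)=\chi\big(h(v(x))+3m\big),\qquad f=\frac F{41\,\Gamma^{1+\nu}} .
\]
Define $f_k$ in the same way with $h_k$ in place of $h$.
The function $F$ is convex because $h$ and $\chi$ are convex and nondecreasing.

\emph{Smoothness.}
Each $v_k$ is $2\Gamma$-Lipschitz and has a $\Gamma$-Lipschitz gradient.
By Lemma~\ref{lem:softmax}, the gradient $\sum_k\partial_kh(v)\nabla v_k$ of $h\circ v$ has norm at most $2\Gamma$.
Its Lipschitz constant is at most $9(2\Gamma)^2+\Gamma$.
Composition with $\chi$ adds at most $(2\Gamma)^2$ to this constant.
Thus, with $r=\norm{x-y}>0$,
\[
\norm{\nabla F(x)-\nabla F(y)}_*\le\min\{4\Gamma,41\Gamma^2r\}\le41\,\Gamma^{1+\nu}r^\nu .
\]

\emph{Minimizer.}
By the minimax theorem in $\R^m$,
\[
\sup_{x\in B_X}\min_k\ip{G_k}{-x}=\min_{\lambda\in\Delta_m}\Big\|\sum_k\lambda_kG_k\Big\|_*\ge\gamma .
\]
Choose $x^*\in B_X$ with $\ip{G_k}{x^*}\le-3\gamma/4$ for all $k$.
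Then $v_k(x^*)\le-4m$, and so $h(v(x^*))\le-4m+\log m\le-3m$.
Hence $f(x^*)=0=\min f$, and $f\in\cF_\nu(X)$.

\emph{Properties (i) and (ii).}
Under the hypothesis of (i), we have $v_j(x)\le v_k(x)-(j-k)$ for $j>k$.
Since $\log2<1$, the hypothesis of Lemma~\ref{lem:softmax}(c) holds in a neighborhood of $x$.
Under the hypothesis of (ii), we have $h(v(x))\ge v_m(x)\ge-m$.
Then $F(x)\ge\chi(2m)\ge m$, and
\[
f(x)\ge\frac m{41(8m/\gamma)^{1+\nu}}\ge\frac{\gamma^{1+\nu}}{2624\,m^\nu}.\qedhere
\]
\end{proof}

\subsection{Randomized and parallel algorithms}

Thinness alone hides the later directions from bounded queries.
We use the functions $p_k$ to hide them from queries of any size.

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Put $m=T+1$, $R=2m\sqrt M$, and $c_k=(3R)^{m+1-k}$ for $k\in[m+1]$.
Choose $\delta$ so that $c_1\sqrt m\,\delta\le\gamma/8$.
Let $G_1,\dots,G_m$ be the labels on a random path in an $(m,\gamma,\delta)$-tree.
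Write $\E_{k}$ for expectation given the first $k$ steps of the path, and define
\[
w_k(x)=\Big(m\delta^2+\sum_{j\ge k}\E_{k-1}\ip{G_j}{x}^2\Big)^{1/2},\qquad p_k=c_kw_k .
\]
By thinness, $w_k(x)=\sqrt m\,\delta\,(1+\norm{P_kx}_2^2)^{1/2}$ for a linear contraction $P_k$ from $X$ to a Euclidean space.
The function $z\mapsto(1+\norm{z}_2^2)^{1/2}$ is convex and $1$-Lipschitz, and its gradient is $1$-Lipschitz.
Hence the $p_k$ satisfy the assumptions of Lemma~\ref{lem:function}.
Let $f$ and $f_k$ be the resulting random functions.
The function $f_k$ is determined by the first $k$ steps of the path.

\emph{One query.}
Let $x$ be determined by the first $k-1$ steps. For all $j\ge k$, the tower property gives
\[
\E_{k-1}\ip{G_j}{x}^2\le w_k(x)^2,\qquad\E_{k-1}w_j(x)^2\le w_k(x)^2 .
\]
By Markov's inequality, with probability at least $1-2m/R^2$,
\begin{equation}\label{eq:good}
|\ip{G_j}{x}|\le Rw_k(x)\quad\text{and}\quad w_j(x)\le Rw_k(x)\qquad\text{for all }j\ge k .
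\end{equation}
Since $c_k=3Rc_{k+1}$ and $c_{k+1}\ge1$, on this event we have
\begin{equation}\label{eq:dominate}
u_k(x)\ge(c_k-R)w_k(x)\ge(R+Rc_{k+1})w_k(x)\ge\max\{0,u_{k+1}(x),\dots,u_m(x)\}.
\end{equation}

\emph{The whole run.}
Fix the random seed of the algorithm.
Consider an auxiliary run in which the queries of round $k$ are answered using $f_k$.
Treat its output as a query of round $m$.
In this run, the queries of round $k$ are determined by the first $k-1$ steps of the path.
There are at most $mM$ queries, so \eqref{eq:good} holds for all of them with probability at least $1-2m^2M/R^2=1/2$.

On this event, \eqref{eq:dominate} and Lemma~\ref{lem:function}(i) show that $f$ and $f_k$ agree near each query of round $k$.
By locality and induction on $k$, the auxiliary run is the true run on $f$.
Its output satisfies $u_m(\hat x)\ge0$, so Lemma~\ref{lem:function}(ii) applies.
Averaged over the path and the seed, the error is at least $\gamma^{1+\nu}/(5248\,m^\nu)$.
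One of the finitely many paths therefore gives the required function.
\end{proof}

\section{Proof for the main theorems and their consequences}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma=\frac12(T+1)^{-\theta}$, and take $\delta$ from Proposition~\ref{prop:hard}.
By Theorem~\ref{thm:trees}, some $X\in\cG$ has a $(T+1,\gamma,\delta)$-tree.
Put $\kappa=\nu+(1+\nu)\theta\le2$.
On $X$, every algorithm with $T$ rounds of $M$ queries has worst-case expected error at least
\[
\frac{(T+1)^{-\kappa}}{4\cdot5248}\ge\frac{T^{-\kappa}}{16\cdot5248}\ge10^{-5}\,T^{-\kappa}.
\]

For the upper bound, suppose that $\tau_n(\cG)=O(n^{-s})$ with $0\le s<1/2$.
Then $\rho=O(T^{-s})$ uniformly over $X\in\cG$.
Theorem~\ref{thm:upper} gives $\cE_\nu(T;\cG)=O(T^{-\nu-(1+\nu)s})$.
This applies to $s=0$ and to every $0\le s<\theta$.
Under the additional assumption of the theorem, it applies to $s=\theta$.
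\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sums}]
By Lemma~\ref{lem:basic}(a), $\tau_{T+1}(\cG)\ge\tau_T(\cG)/2$.
Lemma~\ref{lem:sums} therefore lets us apply Proposition~\ref{prop:hard} with $\gamma=\tau_T(\cG)/8$.
The lower bound follows because $5248\cdot64\cdot2<10^6$.

By Lemma~\ref{lem:basic}(b), every $X\in\cG$ satisfies
\[
\rho^2\le6\tau_T(\cG)^2\sum_{n\le T}\frac1n\le6\tau_T(\cG)^2\log(eT).
\]
Theorem~\ref{thm:upper} gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linf}]
Let $e_1,\dots,e_d\in X^*$ be the coordinate functionals, or the functionals that read the diagonal entries in the matrix case.
In both cases $\norm{\sum_ic_ie_i}_*=\norm{c}_1$.
We use Lemma~\ref{lem:function} with $m=T+1$, $\gamma=\nu=1$ and $p_k=0$, and we treat the output as the $m$-th query.

Given the $k$-th query $x_k$, choose an unused index $i$ that maximizes $|\ip{e_i}{x_k}|$.
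Let $G_k=\pm e_i$, with the sign that makes $\ip{G_k}{x_k}\ge0$, and answer using $f_k$.
Every convex combination of $G_1,\dots,G_m$ has norm $1$.
By construction, $u_k(x_k)\ge u_j(x_k)$ for all $j>k$.
Part (i) of the lemma shows that all answers are those of the final function $f$.
Part (ii) gives the stated error.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:james}]
Let $E$ be the space of Theorem~\ref{thm:james}.
Let $\cG$ consist of the duals of the nonzero finite-dimensional subspaces of $E$.
For each $X\in\cG$, the space $X^*$ is isometric to a subspace of $E$.
Part (a) follows from the type $2$ inequality by symmetrization.

For (b), fix $n$ and take the sequences $g_i,x_j$ of Theorem~\ref{thm:james}.
Let $X$ be the dual of the span of $g_1,\dots,g_{2^n}$, and restrict each $x_j$ to this span.
Identify $\eps\in\{\pm1\}^n$ with the answers in a binary search for an index $j(\eps)\in[2^n]$.
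At step $t$ the search asks whether $j\le i_t$, where $i_t$ is predictable, and $\eps_t=1$ means yes. Then
\[
\eps_t\Big(\ip{g_{i_t}}{x_{j(\eps)}}-\frac14\Big)=\frac14\qquad\text{for all }t\in[n].
\]
Summing over $t$ and taking expectations gives $\tau_n(X)\ge1/4$.
Hence $\theta(\cG)=0$, and (b) follows from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
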